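\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\title[Optimal weighted $L^q$--$L^p$ Poincar\'e inequalities]{Optimal weighted $L^q$--$L^p$ and mean value Poincar\'e inequalities for convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For all $1\le q\le p$ we find the best constant, in terms of the diameter, in the $L^q$--$L^p$ Poincar\'e inequality on convex domains with a log-concave weight. The constant does not change when the optimal additive normalization is replaced by any member of a large family, which contains the mean value if $q\le2$. In particular the $L^p$ Poincar\'e inequality for functions of mean zero holds with the one-dimensional constant $d/\pi_p$ for $1\le p\le 2$. We also show that this is false for every $p\ge3$.
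\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded open convex set of diameter $d$, and let $\omega\ge0$ be a log-concave function on $\Omega$ with positive integral. We denote by $\mu$ the probability measure proportional to $\omega\,dx$ and by $\|\cdot\|_p$ the norm of $L^p(\mu)$. A classical problem is to find the smallest constant $C$, independent of $n$, $\Omega$ and $\omega$, such that all Lipschitz functions $u$ satisfy
\begin{equation}\label{eq_inf}
\inf_{t\in\R}\|u-t\|_q\le C\,d\,\|Du\|_p ,
\end{equation}
or the stronger inequality
\begin{equation}\label{eq_mean}
\Big\|u-\int_\Omega u\,d\mu\Big\|_q\le C\,d\,\|Du\|_p .
\end{equation}

For $p=q=2$ the two inequalities coincide, and the answer $C=1/\pi$ goes back to Payne and Weinberger \cite{PW} (see also \cite{B}). For $p=q=1$ Acosta and Dur\'an \cite{AD} found $C=1/2$. These papers deal with $\omega=1$. Chua and Wheeden \cite{CW} studied \eqref{eq_mean} for $1\le q\le p<\infty$ and power-concave weights. They reduced the problem to dimension one and obtained estimates which are sharp for $p=q=1$ and $p=q=2$.

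More is known about \eqref{eq_inf} when $1<q=p<\infty$, since it is then a bound on the first nontrivial Neumann eigenvalue of the $p$-Laplacian. After \cite{ENT} and \cite{V}, Ferone, Nitsch and Trombetti \cite{FNT} proved for all log-concave weights that the best constant is $1/\pi_p$, where
$$\pi_p=2\pi\frac{(p-1)^{1/p}}{p\sin(\pi/p)}.$$
For $q=p$ and power-concave weights, remainder terms measuring the flatness of $\Omega$ were later added in \cite{ABF1,ABF2} and, when $p=1$, in \cite{BF}. For $p=q=2$, if one gives up the optimal constant, the diameter can be replaced by the largest standard deviation of $\mu$, by the recent solution of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}). For $1<q<p$ and $\omega=1$, Brasco and Santambrogio \cite{BS} obtained \eqref{eq_inf} with $C=2^{1/p-1}$. As far as we know, the best constant has not been determined in \eqref{eq_inf} for $q<p<\infty$, nor in \eqref{eq_mean} for $q=p\in(1,\infty)\setminus\{2\}$.

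In this paper we solve the problem for \eqref{eq_inf} for all exponents, and for \eqref{eq_mean} whenever $q\le2$. For $1\le q\le p\le\infty$, $q<\infty$, we use throughout the notation
$$\alpha=\frac1q,\qquad s=1-\frac1p,\qquad\theta=\alpha+s,\qquad
I=\int_0^1(1-z^q)^s\,dz=\frac{\Gamma(1+\alpha)\Gamma(1+s)}{\Gamma(1+\theta)},$$
and, with $0^0=1$,
\begin{equation}\label{eq_pipq}
\pi_{p,q}=2I\,\frac{\theta^\theta}{\alpha^\alpha s^s}.
\end{equation}
Thus $\pi_{p,p}=\pi_p$, $\pi_{1,1}=2$, $\pi_{2,1}=2\sqrt3$ and $\pi_{\infty,1}=4$. To a concave function $\chi:(0,\infty)\to(0,\infty)$, which is necessarily nondecreasing, we associate the odd nondecreasing function
\begin{equation}\label{eq_psi}
\psi(t)=\sgn(t)\,|t|^{q-1}\chi(|t|),\qquad\psi(0)=0 .
\end{equation}
The model case is $\psi(t)=|t|^{r-2}t$ with $q\le r\le q+1$.

\begin{theorem}[Main Theorem]\label{teo_main}
Let $\Omega$ and $\omega$ be as above, let $1\le q\le p\le\infty$, $q<\infty$, and let $\psi$ be of the form \eqref{eq_psi}. Every Lipschitz function $u$ with $\int_\Omega\psi(u)\,d\mu=0$ satisfies
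\begin{equation}\label{eq_main}
\|u\|_q\le\frac{d}{\pi_{p,q}}\,\|Du\|_p .
\end{equation}
In particular \eqref{eq_inf} holds with $C=1/\pi_{p,q}$, and so does \eqref{eq_mean} if $q\le2$. In each of these statements the constant is optimal in every dimension, even for $\omega=1$.
\end{theorem}

The theorem of \cite{FNT} is the case $q=p$, $\chi=1$. Already for $q=p$ Theorem \ref{teo_main} is stronger, because the constraint with $\chi=1$ selects the translate of $u$ of least norm. For instance we get
\begin{equation}\label{eq_meanp}
\Big\|u-\int_\Omega u\,d\mu\Big\|_p\le\frac{d}{\pi_p}\,\|Du\|_p
\end{equation}
for $1<p<2$, which joins the inequality of Acosta and Dur\'an to that of Payne and Weinberger. For the unweighted problem on an interval with a constraint of power type we refer to \cite{DGS,CD,GGR}.

The core of the proof is a Wirtinger inequality for exponential weights. We call $\chi$ \emph{regular} if it extends to a function in $C^1([0,\infty))$ with $\chi(0)=0$.

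\begin{proposition}\label{pr_wirtinger}
Let $1<q<p<\infty$, let $\chi$ be regular, and let $\nu$ be the probability measure on $[0,L]$ with density proportional to $e^{\kappa x}$, $\kappa\in\R$. If $u\in W^{1,p}(0,L)$ and $\int\psi(u)\,d\nu=0$, then
\begin{equation}\label{eq_wirtinger}
\|u\|_{L^q(\nu)}\le\frac{L}{\pi_{p,q}}\,\|u'\|_{L^p(\nu)} .
\end{equation}
\end{proposition}

In \cite{FNT} the Euler equation is homogeneous and reduces to an autonomous equation for $u/u'$. The effect of the weight is then removed by pairing the points where $u/u'$ has opposite values and using the convexity of $1/x$. We borrow the idea of such a pairing. Our equation, however, is not homogeneous, and a Lagrange multiplier makes its potential asymmetric. We view it as a damped oscillator and bound from below the energy dissipated in one swing, pairing the points where a suitable majorant of the potential is the same fraction of the energy.

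Some restrictions on the exponents are necessary.

\begin{proposition}\label{pr_limits}
Let $1\le p,q<\infty$.
\begin{itemize}
\item[(i)] If $q>p$, then \eqref{eq_inf} holds with no constant independent of $\omega$.
\item[(ii)] If $\psi(t)=|t|^{r-2}t$ with $r>p+1$, then \eqref{eq_main} fails whatever constant, independent of $\omega$, replaces $1/\pi_{p,q}$.
\item[(iii)] For every $p\ge3$, inequality \eqref{eq_meanp} fails on an interval with a suitable exponential weight. It also fails with $\omega=1$ on a suitable convex set in high dimension.
\end{itemize}
\end{proposition}

Hence the range $q\le p$ is exact, and so is the endpoint $r=q+1$ when $q=p$. We do not determine the best constant in \eqref{eq_mean} for $q>2$. In particular the validity of \eqref{eq_meanp} for $2<p<3$ is left open.

Section \ref{sec_wirtinger} is devoted to Proposition \ref{pr_wirtinger}. In Section \ref{sec_red} we derive Theorem \ref{teo_main} from it by localization, and Section \ref{sec_limits} contains the examples which prove Proposition \ref{pr_limits}.

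\section{Proof of Proposition \ref{pr_wirtinger}}\label{sec_wirtinger}

We need three lemmas. The first two concern a first order equation which will be compared with the equation for the energy. The third describes the solutions of the Euler equation.

In this section $1<q<p<\infty$, so that $\theta>1$ and $\delta=1-q/p\in(0,1)$. Let $\gamma>0$, and let $\varphi\in C^1([0,\infty))$ be concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)<t$ for some $t>0$. We define
\begin{equation}\label{eq_N}
N(t)=(t-\varphi(t))_+,\qquad N(-t)=t+\varphi(t)\qquad(t\ge0).
\end{equation}
Since $t-\varphi(t)$ is convex and vanishes at $0$, there is $\beta\ge0$ such that $N=0$ on $[0,\beta]$, while $N>0$ and $N'>0$ on $(\beta,\infty)$. Moreover $N(t)\to\infty$ as $t\to\infty$. We also set
$$\xi(z)=(1-z^q)_+^s\quad(z\ge0),\qquad F(t,y)=\gamma\,y^\delta\,\xi\big(N(t)/y\big)\quad(t\in\R,\ y>0).$$

\begin{lemma}\label{lem_pair}
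Let $A,B>0$ and let $\rho$ be a positive continuous function on $[-A,B]$. Assume that $\rho=N$ at both endpoints, and that $\rho>N$ and $\rho'=-F(t,\rho)$ in $(-A,B)$. Then
$$\int_{-A}^B\xi\Big(\frac{N(t)}{\rho(t)}\Big)\frac{dt}{\rho(t)}\ge2I .$$
\end{lemma}

\begin{proof}
Put $\sigma=N/\rho$ and $k=-\rho'=\gamma\rho^\delta\xi(\sigma)$. Then $k>0$ in $(-A,B)$, and $B>\beta$.

\smallskip
\emph{Step 1: the pairing.} On $(\beta,B)$ we have $\rho\sigma'=N'+k\sigma>0$. On $(0,A)$ the function $\tau(a)=\sigma(-a)$ takes values in $(0,1)$ and solves
$$\tau'=\frac{1+\varphi'(a)-\gamma\rho(-a)^\delta\,\tau\,\xi(\tau)}{\rho(-a)} .$$
The right hand side is locally Lipschitz in $\tau\in(0,1)$, and its numerator is nonincreasing in $a$ for fixed $\tau$. If $\tau'(a_1)\le0$ for some $a_1$, the constant $\tau(a_1)$ is therefore a supersolution on $[a_1,A)$, and $\tau\le\tau(a_1)<1$ there. This contradicts $\tau(A)=1$. Hence $\tau'>0$.

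It follows that for $0<z<1$ the set $\{\sigma<z\}$ is an interval $(-a(z),b(z))$, where $a$ and $b$ are positive $C^1$ functions with $a(0+)=0$ and $b(0+)=\beta$. We write $\rho_+,k_+$ for the values of $\rho,k$ at $b(z)$, and $\rho_-,k_-$ for their values at $-a(z)$. Thus
\begin{equation}\label{eq_level}
z\rho_+=b-\varphi(b),\qquad z\rho_-=a+\varphi(a),
\end{equation}
and $b'=\rho_+/X$, $a'=\rho_-/Y$, where
$$X=1-\varphi'(b)+zk_+>0,\qquad Y=1+\varphi'(a)-zk_->0 .$$
We introduce
$$\Theta(z)=\int_{-a}^b\frac{dt}{\rho},\qquad\lambda(z)=\frac{a+b}{\rho_++\rho_-},\qquad w(z)=\frac{\rho_--\rho_+}{\rho_++\rho_-}.$$
By the formulas for $a',b'$ and by \eqref{eq_level},
\begin{equation}\label{eq_Theta}
\Theta'=\frac1X+\frac1Y,\qquad\lambda-z=\frac{\varphi(b)-\varphi(a)}{\rho_++\rho_-}.
\end{equation}
On $[-a,b]$ we have $\rho\ge\rho_+$ and $\sigma\le z$, hence $k\ge k_+$. Since $\rho_--\rho_+=\int_{-a}^bk\,dt$, this gives
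\begin{equation}\label{eq_k}
k_-\ge k_+,\qquad w\ge\lambda k_+ .
\end{equation}

\smallskip
\emph{Step 2: if $\lambda(z)\le z$, then $\Theta'(z)\ge2$.} By \eqref{eq_Theta} we have $\varphi(b)\le\varphi(a)$. So either $b\le a$, or $a<b$ and $\varphi$ is constant on $[a,b]$. In both cases $\varphi'(b)\ge\varphi'(a)$. Together with \eqref{eq_k} this yields $X+Y\le2$, and $\Theta'\ge4/(X+Y)\ge2$.

\smallskip
\emph{Step 3: if $\lambda(z)\ge z$, then $\Theta'(z)\ge2\lambda'(z)$.} Let $x_\pm=\lambda k_\pm$. Since $\rho_+'=-k_+b'$ and $\rho_-'=k_-a'$, we find
$$2\lambda'=\frac{(1-w)(1+x_+)}{X}+\frac{(1+w)(1-x_-)}{Y},$$
and therefore
$$\Theta'-2\lambda'=\frac{w(1+x_+)-x_+}{X}-\frac{w(1-x_-)-x_-}{Y}.$$
From $\varphi'\ge0$ and $z\le\lambda$ we get $X\le1+x_+$ and $Y\ge1-x_-$, while \eqref{eq_k} says that $x_+\le x_-$ and $x_+\le w$. The first fraction has a nonnegative numerator, so it is at least
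$$w-\frac{x_+}{1+x_+}\ge w-x_+\ge0 .$$
If the second fraction is positive, then $x_-<1$ and that fraction is at most
$$w-\frac{x_-}{1-x_-}\le w-x_+ .$$
In every case $\Theta'\ge2\lambda'$.

\smallskip
\emph{Step 4: conclusion.} By Steps 2 and 3, the locally Lipschitz function $\Theta(z)-2\max\{z,\lambda(z)\}$ is nondecreasing on $(0,1)$. Its limit at $z=0$ is
$$\int_0^\beta\frac{dt}{\rho}-\frac{2\beta}{\rho(0)+\rho(\beta)} .$$
This number is nonnegative. Indeed, if $\beta>0$, then $\rho'=-\gamma\rho^\delta$ is increasing on $[0,\beta]$. So the average of $\rho$ on this interval is at most $(\rho(0)+\rho(\beta))/2$, and Jensen's inequality applies. Hence $\Theta(z)\ge2z$, and Fubini's theorem gives
$$\int_{-A}^B\xi(\sigma)\frac{dt}{\rho}=\int_0^1\Theta(z)\,(-\xi'(z))\,dz\ge2\int_0^1z\,(-\xi'(z))\,dz=2I .$$
\end{proof}

\begin{lemma}\label{lem_drop}
Let $a_0,b_0>0$ and let $R\in C^1([-a_0,b_0])$ be positive. Assume that $R'\le-F(t,R)$ and that $R\le N$ at both endpoints. Then
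$$\int_{R(b_0)}^{R(-a_0)}\frac{dy}{y^{1+\delta}}\ge2\gamma I .$$
\end{lemma}

\begin{proof}
Note that $R$ is nonincreasing. In the open set $U=\{(t,y):y>N(t)\}$ the function $F$ is continuous, positive and locally Lipschitz in $y$. Let $\rho$ be the maximal solution in $U$ of
$$\rho'=-F(t,\rho),\qquad\rho(0)=R(0),$$
and let $(-A,B)$ be its interval of existence. Every contact point of the graphs of $\rho$ and $R$ lies in $U$, so the comparison principle applies. Wherever both functions are defined, it gives $\rho\le R$ for $t\le0$ and $\rho\ge R$ for $t\ge0$.

We have $B<\infty$, because $N<\rho\le R(0)$ on $[0,B)$. We have $A\le a_0$, for otherwise $N(-a_0)<\rho(-a_0)\le R(-a_0)$. So $\rho$ is monotone and bounded, and it extends continuously to $[-A,B]$. By maximality $\rho=N$ at both endpoints.

Clearly $\rho(-A)\le R(-A)\le R(-a_0)$. If $B\le b_0$, then $\rho(B)\ge R(B)\ge R(b_0)$. If $B>b_0$, then $\rho(B)=N(B)\ge N(b_0)\ge R(b_0)$. In particular $\rho$ is positive on $[-A,B]$, and by Lemma \ref{lem_pair}
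$$\int_{R(b_0)}^{R(-a_0)}\frac{dy}{y^{1+\delta}}\ge\int_{-A}^B\frac{-\rho'}{\rho^{1+\delta}}\,dt=\gamma\int_{-A}^B\xi\Big(\frac N\rho\Big)\frac{dt}\rho\ge2\gamma I .$$
\end{proof}

From now on $\chi$ is regular. Then $\psi\in C^1(\R)$ and $\psi'(t)>0$ for $t\ne0$. Given $\kappa>0$ and $m\in\R$ we put
$$f(x)=e^{\kappa x},\qquad W(t)=|t|^q-m\psi(t),$$
and we consider solutions, with $u,P\in C^1([0,L])$, of
\begin{equation}\label{eq_euler}
(fP)'=-fW'(u),\qquad P=\frac1s|u'|^{p-2}u',\qquad P(0)=P(L)=0 .
\end{equation}
The energy $E=|u'|^p+W(u)=|sP|^{1/s}+W(u)$ is of class $C^1$, and
\begin{equation}\label{eq_energy}
E'=u'\big(P'+W'(u)\big)=-\frac\kappa s|u'|^p .
\end{equation}

\begin{lemma}\label{lem_energy}
Let $u$ solve \eqref{eq_euler}, with $E(L)>0$ and $\int_0^L\psi(u)f\,dx=0$. Then
$$\int_{E(L)}^{E(0)}\frac{dy}{y^\theta}\ge\frac{2\kappa I}{s}.$$
\end{lemma}

\begin{proof}
Replacing $(u,m)$ by $(-u,-m)$ does not change $E$, so we assume $m\ge0$. For $t<0$ we have $W'(t)<0$. For $t>0$ we have $W(t)=t^q(1-m\chi(t)/t)$ with $\chi(t)/t$ nonincreasing, so $tW'(t)\ge qW(t)$. Hence $tW'(t)>0$ whenever $W(t)>0$.

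By \eqref{eq_energy}, $E>0$ on $[0,L]$. At a zero of $P$ we have $W(u)=E>0$, so $uP'=-uW'(u)<0$. Consequently $P$ has finitely many zeros. Between two consecutive ones, $u$ either increases from a negative to a positive value, or decreases from a positive to a negative value.

\smallskip
\emph{Step 1: we may assume that there is an increasing arc.} If $m=0$ it suffices to change the sign of $u$ when necessary. Let $m>0$, and suppose that there is no increasing arc. Since the zeros of $P$ are simple, $u'<0$ in $(0,L)$. Write $u(0)=b>0$ and $u(L)=-a<0$. We regard $E$, $Q=|u'|^p$ and $h=-fP$ as functions of $t=u(x)\in[-a,b]$. Then $E$ is increasing in $t$, and $W(t)<W(-t)$ for $t>0$. So $Q=E-W$ satisfies
$$Q(t)>Q(-t)\ge0\qquad\text{for }0<t\le\min\{a,b\}.$$
Since $Q(b)=0$, it follows that $a<b$. By \eqref{eq_euler}, $\frac{d}{dt}\log h=-sW'/Q$. Thus for $0<t<a$
$$\frac{d}{dt}\log\frac{h(t)}{h(-t)}=s\left(\frac{qt^{q-1}+m\psi'(t)}{Q(-t)}-\frac{qt^{q-1}-m\psi'(t)}{Q(t)}\right)\ge0,$$
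whence $h(t)\ge h(-t)$. Multiplying \eqref{eq_euler} by the Lipschitz function $\chi(|u|)$ and integrating by parts, we obtain
$$\int_0^LW'(u)\chi(|u|)f\,dx=\int_0^bh(t)\chi'(t)\,dt-\int_0^ah(-t)\chi'(t)\,dt\ge0 .$$
But the left hand side equals
$$q\int_0^L\psi(u)f\,dx-m\int_0^L\psi'(u)\chi(|u|)f\,dx<0,$$
a contradiction.

\smallskip
\emph{Step 2: the dissipation along an increasing arc.} Suppose that $u$ increases from $-a_0<0$ to $b_0>0$ between two consecutive zeros of $P$. On this arc we regard $R=E^{1/q}$ as a function of $t=u(x)$. By \eqref{eq_energy} we have $dE/dt=-\frac\kappa s(E-W)^s$, that is,
$$R'=-\gamma R^\delta\Big(1-\frac{W(t)}{R^q}\Big)^s,\qquad\gamma=\frac{\kappa}{sq}.$$
In particular $R\in C^1([-a_0,b_0])$, and $R^q=W$ at both endpoints.

Define $N$ by \eqref{eq_N} with $\varphi=m\chi/q$. Bernoulli's inequality $1+qy\le(1+y)_+^q$, $y\in\R$, shows that $W\le N^q$ on $\R$. In particular $N(b_0)>0$, so $\varphi$ satisfies our standing assumptions. It also follows that $R'\le-F(t,R)$ and that $R\le N$ at both endpoints. Since $E$ is nonincreasing on the whole of $[0,L]$ and $q(\theta-1)=\delta$, Lemma \ref{lem_drop} gives
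$$\int_{E(L)}^{E(0)}\frac{dy}{y^\theta}\ge q\int_{R(b_0)}^{R(-a_0)}\frac{dy}{y^{1+\delta}}\ge2q\gamma I=\frac{2\kappa I}{s}.$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_wirtinger}]
It is enough to treat $\kappa>0$. The case $\kappa<0$ follows by reflection. If $u$ is admissible for $\kappa=0$, the constants $t_\kappa$ defined by $\int_0^L\psi(u-t_\kappa)e^{\kappa x}dx=0$ tend to $0$ as $\kappa\to0$, because $\psi$ is strictly increasing. So the case $\kappa=0$ follows in the limit.

Set
$$\Lambda=\frac{2I}{sL},\qquad c=\max_{y\ge0}\,(y-\Lambda y^\theta).$$
The maximum is attained at $y=\theta\eta$, where $\eta>0$ is defined by $\Lambda\theta^\theta\eta^{\theta-1}=1$. Using \eqref{eq_pipq} we find
$$c=(\theta-1)\eta>0,\qquad\frac{L}{\pi_{p,q}}=\alpha^\alpha s^{s-1}\eta^{\theta-1}.$$

Suppose that \eqref{eq_wirtinger} fails for an admissible function $u_0$, which is then nonconstant. For $M>0$ we may replace $u_0$ by $Mu_0$ and $\chi$ by $\chi(\cdot/M)$. So we may assume that $\int|u_0'|^pd\nu=s\eta$. The failure of \eqref{eq_wirtinger} then reads $\int|u_0|^qd\nu>\alpha\eta$. Hence the functional
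$$J(u)=\int_0^L\Big(|u|^q-\frac{|u'|^p}{p-1}\Big)d\nu$$
satisfies $J(u_0)>(\alpha-1/p)\eta=c$.

We maximize $J$ among the functions $u\in W^{1,p}(0,L)$ with $\int\psi(u)\,d\nu=0$. Such functions vanish somewhere and $q<p$, so maximizing sequences are bounded in $W^{1,p}(0,L)$. The compact embedding in $C([0,L])$ and weak semicontinuity provide a maximizer $u$. It satisfies $J(u)>c$, so $u\not\equiv0$. The constraint is of class $C^1$, and its differential at $u$ is not zero because $\psi'(u)\not\equiv0$. By the Lagrange multiplier rule there is $m\in\R$ such that
$$\int_0^L\big(W'(u)v-Pv'\big)f\,dx=0\qquad\text{for all }v\in W^{1,p}(0,L).$$
Thus $P$ and $u$ are of class $C^1$ and \eqref{eq_euler} holds.

From \eqref{eq_energy} we get
$$(fE)'=\kappa f\Big(W(u)-\frac{|u'|^p}{p-1}\Big).$$
Integrating and using the constraint, we find $e^{\kappa L}E(L)-E(0)=(e^{\kappa L}-1)J(u)$. Since $J(u)>c$,
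$$e^{\kappa L}\big(E(L)-c\big)>E(0)-c\ge E(L)-c .$$
In particular $E(L)>c>0$. We take logarithms, use $y-c\le\Lambda y^\theta$, and apply Lemma \ref{lem_energy}:
$$\kappa L>\int_{E(L)}^{E(0)}\frac{dy}{y-c}\ge\frac1\Lambda\int_{E(L)}^{E(0)}\frac{dy}{y^\theta}\ge\frac{2\kappa I}{s\Lambda}=\kappa L .$$
This contradiction proves the proposition.
\end{proof}

\section{Proof of Theorem \ref{teo_main}}\label{sec_red}

The slicing method of \cite{PW} was developed into a general localization principle in \cite{LS,KLS}. We use the following version, due to Fradelizi and Gu\'edon \cite[Theorems 1 and 2]{FG}, which leads directly to exponential weights.

\begin{lemma}\label{lem_loc}
Let $K\subset\R^n$ be compact and convex, and let $g,h$ be continuous on $K$. Assume that the set of log-concave probability measures $\nu$ on $K$ with $\int h\,d\nu\ge0$ is not empty. Then the supremum of $\int g\,d\nu$ over this set is attained at a measure of one of the following two kinds:
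\begin{itemize}
\item[(a)] a Dirac mass at a point where $h\ge0$;
\item[(b)] a measure $\nu$ with log-affine density on a segment of $K$, such that $\int h\,d\nu=0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{teo_main}]
Replacing $\Omega$ by the interior of $\{\omega>0\}$ does not increase the diameter, so we assume $\omega>0$ in $\Omega$. We also assume $u\not\equiv0$. The constraint then forces $u$ to take both signs.

\smallskip
\emph{Step 1: the regular case.} Let $1<q<p<\infty$, let $\chi$ be regular, and let $u\in C^1(\R^n)$. Put $\tau=\|Du\|_p>0$ and
$$G=\Big(\frac{\pi_{p,q}}d\Big)^q|u|^q-\frac qp\,\tau^{q-p}|Du|^p-\Big(1-\frac qp\Big)\tau^q .$$
We have $G<0$ where $\psi(u)=0$. By compactness there is $M>0$ such that $G-M\psi(u)\le0$ on $\overline\Omega\cap\{\psi(u)\ge0\}$. We apply Lemma \ref{lem_loc} with $K=\overline\Omega$, $h=\psi(u)$ and $g=G-M\psi(u)$.

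For measures of kind (a), $\int g\,d\nu\le0$ by the choice of $M$. For a measure of kind (b), the segment has length at most $d$ and the derivative of $u$ along it is bounded by $|Du|$. Proposition \ref{pr_wirtinger} and Young's inequality give
$$\Big(\frac{\pi_{p,q}}d\Big)^q\int|u|^qd\nu\le\Big(\int|Du|^pd\nu\Big)^{q/p}\le\frac qp\,\tau^{q-p}\int|Du|^pd\nu+\Big(1-\frac qp\Big)\tau^q,$$
so again $\int g\,d\nu\le0$. As $\mu$ is log-concave and $\int h\,d\mu=0$, we conclude that $\int G\,d\mu=\int g\,d\mu\le0$. This is \eqref{eq_main}.

\smallskip
\emph{Step 2: approximation.} In the general case choose $1<q_j<p_j<\infty$ with $q_j\to q$ and $p_j\to p$. Then $\pi_{p_j,q_j}\to\pi_{p,q}$. The functions
$$\chi_j(t)=j\int_1^{1+1/j}\min\{jyt,\chi(yt)\}\,dy$$
are positive, concave and $C^1$ on $(0,\infty)$, and $\chi_j(t)\le\min\{2jt,\chi(2t)\}$. So they are regular. Let $\psi_j$ be associated with $q_j$ and $\chi_j$ by \eqref{eq_psi}. Then $\psi_j\to\psi$ pointwise on $\R$, and boundedly on bounded sets.

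Since $\Omega$ is convex, $u$ extends to $\R^n$ with Lipschitz constant $\|Du\|_\infty$. By mollification we find $u_j\in C^1(\R^n)$ such that $u_j\to u$ uniformly, $Du_j\to Du$ almost everywhere and $|Du_j|\le\|Du\|_\infty$. Define $t_j$ by $\int\psi_j(u_j-t_j)\,d\mu=0$.

Fix $\varepsilon>0$. The open sets $\{-\varepsilon<u<0\}$ and $\{0<u<\varepsilon\}$ are not empty. Since $\psi$ is nondecreasing and has the sign of its argument,
$$\int\psi(u-\varepsilon)\,d\mu<0<\int\psi(u+\varepsilon)\,d\mu .$$
For large $j$ the same holds with $\psi_j$ in place of $\psi$, and $|u_j-u|\le\varepsilon$, so that $|t_j|\le2\varepsilon$. Thus $t_j\to0$. Consequently $\|u_j-t_j\|_{q_j}\to\|u\|_q$, while $\limsup\|Du_j\|_{p_j}\le\|Du\|_p$. Step 1 applied to $u_j-t_j$ now gives \eqref{eq_main}.

To obtain \eqref{eq_inf}, take $\chi(t)=t$. Then $\psi$ is continuous, and every Lipschitz function has a translate which satisfies the constraint. If $q\le2$, the concave function $\chi(t)=t^{2-q}$ gives $\psi(t)=t$, and hence \eqref{eq_mean}.

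\smallskip
\emph{Step 3: optimality.} Let $p>1$, and let $v$ be the odd solution of $v'=(1-|v|^q)^{1/p}$ which increases from $-1$ to $1$ on $[-\ell,\ell]$ (for $p=\infty$, $v(x)=x$). Then
$$\ell=\int_0^1(1-z^q)^{s-1}dz=\frac{\theta I}{s},\qquad\int_0^\ell(1-v^q)\,dx=I .$$
With respect to the uniform probability on $(-\ell,\ell)$ we obtain $\|v\|_q=(\alpha/\theta)^\alpha$ and $\|v'\|_p=(s/\theta)^{1-s}$. Hence $2\ell\,\|v'\|_p/\|v\|_q=\pi_{p,q}$. For $p=q=1$ the same quotient tends to $2$ along odd monotone Lipschitz approximations of $\sgn x$.

An odd function satisfies all the constraints considered, and for it the infimum in \eqref{eq_inf} is attained at $t=0$. It remains to take $\omega=1$ and $u(x)=v(x_1)$ on $(-\ell,\ell)\times(0,\varepsilon)^{n-1}$, and to let $\varepsilon\to0$.
\end{proof}

\section{Proof of Proposition \ref{pr_limits}}\label{sec_limits}

\begin{proof}[Proof of (i) and (ii)]
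Take $\Omega=(0,1)$, $\omega=e^{-\kappa x}$ and $v=(\kappa x-\kappa+1)_+$, and let $\kappa\to+\infty$. For each fixed $b\ge1$ the norm $\|v\|_b$ is of order $e^{-\kappa/b}$, while $\|v'\|_p$ is of order $\kappa e^{-\kappa/p}$. Since $\mu(\{v=0\})\ge1/2$ for large $\kappa$, we have $|t|\le2\|v-t\|_q$ for every $t\in\R$. Hence $\|v\|_q\le3\|v-t\|_q$, and (i) follows.

For (ii), let $t\in(0,1)$ be such that $\int|v-t|^{r-2}(v-t)\,d\mu=0$. Then
$$\|(v-t)_+\|_{r-1}=\|(v-t)_-\|_{r-1}\le t .$$
So $\|v\|_{r-1}\le2t\le4\|v-t\|_q$, and (ii) follows because $r-1>p$.
\end{proof}

\begin{proof}[Proof of (iii)]
We perturb the unweighted extremal by means of the Pr\"ufer transformation for the $p$-Laplacian, as used for instance in \cite{V,NV}.

\smallskip
\emph{Step 1: a family of solutions.} Let $S(\phi)$, $|\phi|\le\ell$, be the function $v$ of Section \ref{sec_red} for $q=p$, so that $\pi_p=2\ell(p-1)^{1/p}$. Put
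$$C=S',\qquad Z=C^{p-1},\qquad g=ZS,\qquad H(\phi)=\int_0^\phi C^p .$$
We have $C^p+|S|^p=1$ and $Z'=-(p-1)|S|^{p-2}S$. Hence $g'=pC^p-(p-1)$, that is,
\begin{equation}\label{eq_H}
pH=(p-1)\phi+g .
\end{equation}
For small real parameters $k,m$, let $x(\phi)$ and $R(\phi)$ solve on $[-\ell,\ell]$
$$\frac{dx}{d\phi}=\frac1{1+kg-mSR^{1-p}},\qquad\frac{d\log R}{d\phi}=\frac{mCR^{1-p}-kC^p}{1+kg-mSR^{1-p}},$$
with $x(0)=0$ and $R(0)=1$. These functions depend smoothly on $(k,m)$, uniformly in $\phi$. We regard $u=RS$ as a function of $x$ on the interval $(x(-\ell),x(\ell))$, whose length we call $L$. Direct differentiation shows that $du/dx=RC$, which vanishes at the endpoints, and that, with $f=e^{(p-1)kx}$,
$$\big(f|u'|^{p-2}u'\big)'=-(p-1)f\,\big(|u|^{p-2}u-m\big).$$
If $\int uf\,dx=0$, multiplication by $u$ gives $\int|u'|^pf\,dx=(p-1)\int|u|^pf\,dx$. For the weight $f$ this means $\|u\|_p=(2\ell/\pi_p)\|u'\|_p$. It is therefore enough to find $(k,m)$ with $\int uf\,dx=0$ and $L<2\ell$.

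\smallskip
\emph{Step 2: expansion.} Integrals without a differential are taken over $(-\ell,\ell)$ with respect to $\phi$. Set
$$Q=\int S^2,\qquad T=\int S\big((p-1)H-2g\big),\qquad\varepsilon=|k|+|m| .$$
We have $\log R=mS-kH+O(\varepsilon^2)$, and then
$$\frac{dx}{d\phi}=1-(kg-mS)+(kg-mS)^2-(p-1)mS(mS-kH)+O(\varepsilon^3).$$
Using that $S$ and $g$ are odd, and also \eqref{eq_H}, we obtain
\begin{align*}
L&=2\ell+k^2\int g^2+kmT-(p-2)m^2Q+O(\varepsilon^3),\\
\int uf\,dx&=2mQ+k\int S\big((p-1)\phi-H-g\big)+O(\varepsilon^2)=2mQ+kT+O(\varepsilon^2).
\end{align*}
By the implicit function theorem, $\int uf\,dx=0$ along a curve $m=-kT/(2Q)+O(k^2)$. On this curve
\begin{equation}\label{eq_L}
L=2\ell+k^2\Big(\int g^2-\frac{pT^2}{4Q}\Big)+O(|k|^3).
\end{equation}

\smallskip
\emph{Step 3: the sign of the coefficient.} Let $M_j=Q^{-1}\int Z^jS^2$ for $j=1,2$. The coefficient of $k^2$ in \eqref{eq_L} is negative if and only if $(pT/Q)^2>4pM_2$.

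The image of the measure $S^2d\phi$ under $Z$ has density on $(0,1)$ proportional to $(1-z^{p/(p-1)})^{3/p-1}$. For $p\ge3$ the quotient of this function by $(1-z)^{3/p-1}$ is nonincreasing, by the convexity of $z^{p/(p-1)}$. By Chebyshev's integral inequality, $M_1$ and $M_2$ do not exceed the corresponding moments of the probability density $\frac3p(1-z)^{3/p-1}$:
$$M_1\le\frac p{p+3},\qquad M_2\le\frac{2p^2}{(p+3)(2p+3)}\le\frac{4p^2}{3(p+3)^2}.$$
By \eqref{eq_H} we have $pT=\int S\big((p-1)^2\phi-(p+1)g\big)$, and $\phi S>S^2$ for $\phi\ne0$. Hence, for $p\ge3$,
$$\frac{pT}Q>(p-1)^2-(p+1)M_1\ge\frac{p^3-6p+3}{p+3}\ge\frac{4p^3}{9(p+3)} .$$
Since $p^3\ge27$, it follows that
$$\Big(\frac{pT}Q\Big)^2>\frac{16p^3}{3(p+3)^2}\ge4pM_2 .$$
So $L<2\ell$ for small $k\ne0$. After a translation, \eqref{eq_meanp} fails on $(0,L)$ for the weight $e^{\kappa x}$ with $\kappa=(p-1)k$.

\smallskip
\emph{Step 4: removing the weight.} For large $n$ and $\eta>0$ consider the convex set
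$$\Big\{(x,y)\in(0,L)\times\R^{n-1}:\ |y|<\eta\Big(1+\frac{\kappa x}{n-1}\Big)\Big\}.$$
The first marginal of its uniform measure has density proportional to $(1+\kappa x/(n-1))^{n-1}$, which tends uniformly to $e^{\kappa x}$ as $n\to\infty$. Its diameter tends to $L$ as $\eta\to0$. Thus the function $(x,y)\mapsto u(x)$ violates \eqref{eq_meanp} with $\omega=1$ when $n$ is large and $\eta$ is small.
\end{proof}

\end{document}
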